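# THE NUMBER OF GRID POINTS REQUIRED FOR DISCRETIZED MAXIMUM LIKELIHOOD ADAPTIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A completely observed, discrete time controlled Markov process is considered. Its transition density is uniformly positive and Lipschitz in an unknown parameter, which is estimated by maximizing one likelihood over a finite subset of the parameter space. The worst case size that this subset must have for certainty equivalence control to be almost surely $\varepsilon$-optimal is determined, up to constants in the size and the scales, for every compact parameter space. It is an iterated packing number. For a $d$-dimensional cube the order is $\varepsilon^{-d(d+3)/2}$ when a minimal family of controls is explored uniformly at a rate proportional to $\varepsilon$, as in the strategy of Duncan, Pasik-Duncan, and Stettner. For the best exploration of a fixed rate at most $1/2$ the order is $\varepsilon^{-d(d+2)/2}$. The lower bounds hold for every placement of the points, and for small rates the second one holds with only two states. With forcing of density zero a suitable finite subset always exists, but its size cannot be bounded in terms of $d$ and $\varepsilon$.

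**Key words.** adaptive control, ergodic control, certainty equivalence, maximum likelihood, packing numbers, lower bounds

**AMS subject classifications.** 93E35, 93C40, 60J05, 62M05

## 1. Introduction

Duncan, Pasik-Duncan, and Stettner [7] showed that an almost self-optimizing control of an ergodic Markov model can be built from two finite objects: a family of almost optimal controls and a grid of parameter values on which the likelihood is maximized. Their grid comes from a compactness argument, and its size is not estimated. For a Lipschitz model with $d$ parameters, $O(\varepsilon^{-d})$ points approximate every transition density within $\varepsilon$, so one might expect a well placed grid of this size to suffice. It is shown here that in the worst case the exponent is quadratic in $d$, and the exponent is found exactly.

The closest quantitative results concern misspecified bandit problems. With $r$ actions, a model error $h$ can be made to cost only $O(h\sqrt r)$ per step [9, 10], and Krishnamurthy, Hadad, and Athey [10] construct a model class for which this order cannot be improved by their class of policies. Related lower bounds for linear models are obtained from nearly orthogonal vectors in [6, 12]. In these lower bounds the approximating class is imposed on the controller. Here the controller knows the whole family and chooses the grid, so every small grid has to be defeated.

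Posterior sampling on a finite set that omits the true parameter is analyzed in [15], and steady states of misspecified Markov models are studied in [8]. Finite coverings by controllers are constructed for linear systems in [4]. These works do not determine the necessary number of grid points. The upper bound in Proposition 1 adapts the inverse gap weights of [1, 9] and an argument of Simchi-Levi and Xu [13]. The main contributions are the lower bounds and the result on forcing.

**The model.** Model I of [7] is used, with a normalization. Let $(\mathcal A,\rho)$, $E$, and $U$ be compact metric spaces. Under $P^\alpha$, $\alpha\in\mathcal A$, the process $(X_n)$ starts at a fixed state. When the action $v\in U$ is applied at $x\in E$, the next state has the law $p(x,y,v,\alpha)\varphi(dy)$, where $\varphi$ is a probability measure with full support and $p$ is continuous. The running cost $c$ is Borel measurable, and

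$$\tfrac12\le p\le 2,\qquad |p(x,y,v,\alpha)-p(x,y,v,\beta)|\le\rho(\alpha,\beta),\qquad 0\le c\le1. \tag{1}$$

The pathwise cost is $I=\limsup_n n^{-1}\sum_{i<n}c(X_i,v_i)$. A control is a Borel map $u:E\to U$. Its ergodic cost is $J^\alpha(u)$, and $\lambda(\alpha)=\inf_uJ^\alpha(u)$. A finite family of controls is *$\delta$-complete* if it contains a $\delta$-optimal control for every parameter. It is *minimal* if no proper subfamily has this property.

**The strategies.** Fix $\varepsilon>0$. A *grid strategy* consists of

- a finite ordered set $G\subset\mathcal A$;
- for each $g\in G$, a *recommended* control $u_g$ with $J^g(u_g)\le\lambda(g)+\varepsilon$;
- a division of time into blocks of a fixed length $N$;
- a set of *exploration blocks*, chosen, possibly at random, before the process starts.

At time $jN$ the estimate $\hat\alpha_j$ is the first maximizer over $G$ of $L_{jN}$, where

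$$L_n(g)=\sum_{i<n}\ln p(X_i,X_{i+1},v_i,g).$$

Unless block $j$ is an exploration block, $u_{\hat\alpha_j}$ is used throughout it. The strategy is *$\varepsilon$-self-optimizing* if $I\le\lambda(\alpha)+\varepsilon$, $P^\alpha$-a.s., for every $\alpha\in\mathcal A$. Two forms of exploration are considered.

*Free exploration of rate $\eta$.* The exploration blocks have upper density at most $\eta$ a.s. The actions in them may depend on the past in any way.

*Uniform exploration of rate $\eta$.* All $u_g$ belong to a minimal $\delta$-complete family $\mathcal V$, for some $\delta\le\varepsilon$. Each exploration block is assigned a member of $\mathcal V$ in advance. Each member a.s. receives an infinite set of blocks of density $\eta/|\mathcal V|$.

Suppose that $\|c\|=1$ and that the family of controls is minimal with at least two members. Then the strategy of [7], tuned to have the guarantee $\varepsilon$, is uniform exploration with $\varepsilon/6\le\eta\le\varepsilon/3$. The case $\eta=0$ is *forcing* [3]. Its comparison with randomization, which goes back to [2], is left for further study in section 5 of [7].

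Let $M_{\rm free}(\varepsilon,\eta)$ and $M_{\rm unif}(\varepsilon,\eta)$ be the suprema, over all models on $\mathcal A$ satisfying (1), of the least $|G|$ in an $\varepsilon$-self-optimizing strategy of the indicated form. Let $H(\delta)$ be the largest size of a $\delta$-separated subset of $\mathcal A$, that is, a subset whose mutual distances are at least $\delta$. Both quantities are described in Theorem 1 by

$$\Phi(\varepsilon,\eta)=H\Big(\varepsilon\sqrt{\eta/H(\varepsilon)}\Big). \tag{2}$$

Sections 2 and 3 give the upper bounds, section 4 gives the examples, and section 5 combines them.

## 2. Finite families of controls and the information

Let $\pi_u^\alpha$ be the invariant measure for $u$ and $\alpha$. As in [7], define

$$K_u(\beta,\alpha)=\iint \ln\frac{p(x,y,u(x),\alpha)}{p(x,y,u(x),\beta)}\,p(x,y,u(x),\alpha)\,\varphi(dy)\,\pi_u^\alpha(dx).$$

For each $u$ this function is continuous on $\mathcal A\times\mathcal A$ [7, Proposition 4]. Since $\pi^\alpha_u\ge\varphi/2$, it vanishes only if the two densities agree $\varphi\otimes\varphi$-a.e.

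**LEMMA 1.** *For all $u$, $\alpha$, and $\beta$,*

$$|J^\alpha(u)-J^\beta(u)|\le\rho(\alpha,\beta),\qquad \tfrac12|J^\alpha(u)-J^\beta(u)|^2\le K_u(\beta,\alpha)\le\rho(\alpha,\beta)^2 .$$

*For each $\delta>0$ there is a minimal $\delta$-complete family with at most $H(\delta/3)$ members.*

*Proof.* Write $P_\alpha$ for the transition operator under $u$. Since $P_\alpha(x,\cdot)\ge\varphi/2$,

$$\operatorname{osc}(P_\alpha^nf)\le2^{-n}\operatorname{osc}f \tag{3}$$

for bounded $f$. Hence the equation $c(\cdot,u(\cdot))-J^\beta(u)=w-P_\beta w$ has a solution with $\operatorname{osc}w\le2$. Integration against $\pi_u^\alpha$ gives

$$|J^\alpha(u)-J^\beta(u)|=|\pi_u^\alpha(P_\alpha-P_\beta)w|\le\int\|p(x,\cdot,u(x),\alpha)-p(x,\cdot,u(x),\beta)\|_{L^1(\varphi)}\,\pi_u^\alpha(dx).$$

The first inequality follows from (1), and the second from the inequalities of Pinsker and Jensen. The third follows from $a\ln(a/b)-a+b\le(a-b)^2$ for $a,b\ge1/2$.

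Finally, choose a $\delta/3$-optimal control at each point of a maximal $\delta/3$-separated set. This family is $\delta$-complete, and it contains a minimal one. □

**LEMMA 2.** *Suppose that a grid strategy selects, at the start of each block, one member of a finite family $\mathcal V$ for that block, and that each member is a.s. used infinitely often. Let $\nu_u(j)$ count the blocks among the first $j$ that use $u$. Let $\Lambda_u(j,g)$ be their contribution to $L_{jN}(\alpha)-L_{jN}(g)$. Then, $P^\alpha$-a.s., for all $u\in\mathcal V$ and $g\in G$,*

$$\limsup_j\Big|\frac{\Lambda_u(j,g)}{N\nu_u(j)}-K_u(g,\alpha)\Big|\le\frac3N, \tag{4}$$

$$I\le\limsup_j\sum_u\frac{\nu_u(j)}jJ^\alpha(u)+\frac2N. \tag{5}$$

*If $G$ is an $h$-net and $N\ge7/h^2$, then a.s., for all large $j$,*

$$\sum_u\frac{\nu_u(j)}j\big(J^{\hat\alpha_j}(u)-J^\alpha(u)\big)^2\le4h^2. \tag{6}$$

*Proof.* The information in one step lies in $[0,\ln4]$. By (3), the conditional mean of the log likelihood ratio in a block is within $2\ln4<3$ of $NK_u(g,\alpha)$. Likewise, the conditional mean of the cost is within $2$ of $NJ^\alpha(u)$. The strong law for martingales with bounded increments gives (4) and (5).

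Compare $\hat\alpha_j$ with a grid point within $h$ of $\alpha$. By (4) and Lemma 1,

$$\sum_u\frac{\nu_u(j)}jK_u(\hat\alpha_j,\alpha)\le h^2+\frac6N+o(1).$$

The right side is eventually at most $2h^2$, and Lemma 1 gives (6). □

## 3. Grids that give almost self-optimal strategies

In this section $0<\varepsilon\le1$, $\delta=\varepsilon/8$, and $\mathcal V$ is the family from Lemma 1, with $r$ members. Put

$$\bar\lambda(\alpha)=\min_{u\in\mathcal V}J^\alpha(u),\qquad \Gamma^\alpha(u)=J^\alpha(u)-\bar\lambda(\alpha).$$

Thus $\bar\lambda\le\lambda+\delta$. The control $u_g$ is chosen to minimize $J^g$ over $\mathcal V$. The random set of points that are selected infinitely often is denoted by $G_\infty$.

**PROPOSITION 1.** *Let $0<\eta\le1/2$ and $h=(\delta/16)\sqrt{\eta/r}$. Every finite $h$-net is the grid of an $\varepsilon$-self-optimizing strategy with free exploration of rate $\eta$. If $\eta\le\varepsilon/2$, the exploration can be uniform.*

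*Proof.* Take $N\ge7/h^2$, so that $2/N\le\delta$. Mark the blocks for exploration independently with probability $\eta$. Let $\alpha$ be the true parameter, and put

$$e_u=\max_{g\in G_\infty}|J^g(u)-J^\alpha(u)|.$$

With uniform exploration, $\liminf\nu_u(j)/j\ge\eta/r$, so $e_u\le\delta/8$ by (6). Hence $\Gamma^\alpha(u_g)\le\delta/4$ for $g\in G_\infty$. By (5), $I\le\lambda(\alpha)+3\delta+\eta$, which proves the second assertion.

For the first assertion, draw $u$ uniformly from $\mathcal V$ in each exploration block. Use it with probability $\delta/(\delta+\Gamma^{\hat\alpha_j}(u))$, and otherwise use $u_{\hat\alpha_j}$. If $\bar\Gamma_u=\max_{g\in G_\infty}\Gamma^g(u)$, then a.s.

$$\liminf_j\frac{\nu_u(j)}j\ge\frac{\eta\delta}{r(\delta+\bar\Gamma_u)}.$$

It follows from (6) that

$$8e_u\le\sqrt{\delta(\delta+\bar\Gamma_u)}\le\delta+\bar\Gamma_u. \tag{7}$$

Let $\mathcal W$ consist of the $u_g$, $g\in G_\infty$, and one minimizer of $J^\alpha$ over $\mathcal V$. Put $e=\max_{u\in\mathcal W}e_u$. For $g\in G_\infty$ one has $|\bar\lambda(g)-\bar\lambda(\alpha)|\le e$, and therefore

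$$|\Gamma^g(u)-\Gamma^\alpha(u)|\le e_u+e,\qquad u\in\mathcal V. \tag{8}$$

For $u\in\mathcal W$ this gives first $\Gamma^\alpha(u)\le2e$ and then $\bar\Gamma_u\le4e$. By (7), $e\le\delta/4$.

For arbitrary $u$, (7) and (8) now give $7e_u\le\Gamma^\alpha(u)+5\delta/4$. Substitution in (8) yields

$$\delta+\Gamma^g(u)\ge\tfrac67\Gamma^\alpha(u),\qquad g\in G_\infty.$$

Thus in every late block the conditional mean of $\Gamma^\alpha$ at the control used is at most $2e+7\eta\delta/6\le2\delta$. The martingale strong law and (5) give $I\le\lambda(\alpha)+4\delta$. □

With forcing, (6) does not restrict the error for a control that is rarely recommended. This is the closed loop identification difficulty of [5]. Kumar and Becker [11] overcome it by biasing the likelihood toward parameters with small optimal cost. In the next proof the same effect is obtained from the placement of the grid alone.

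**PROPOSITION 2.** *Every model satisfying (1) has an $\varepsilon$-self-optimizing grid strategy with forcing.*

*Proof.* Let $h=\delta/\sqrt{8r}$, and let $G_0$ be a finite $h$-net. The compact sets $\mathcal A_k=\{\bar\lambda\le1-k\delta\}$ decrease from $\mathcal A_0=\mathcal A$ and are eventually empty.

Suppose that $G_0,\dots,G_{k-1}$ have been chosen. By continuity, each $\beta\in\mathcal A_k$ has an open neighborhood $O_\beta$ and a number $\gamma_\beta>0$ such that

$$K_u(g,\alpha)-K_u(\beta,\alpha)\ge\gamma_\beta,\qquad\alpha\in O_\beta, \tag{9}$$

for all $u\in\mathcal V$ and $g\in G_0\cup\dots\cup G_{k-1}$ with $K_u(g,\beta)>0$. Choose a finite $G_k\subset\mathcal A_k$ whose neighborhoods cover $\mathcal A_k$. Let $G=\bigcup_kG_k$. Take $N\ge7/h^2$ so large that $N\gamma_\beta\ge7$ for all the chosen neighborhoods, and use any forcing schedule.

Let $\alpha$ be the true parameter. It is shown first that a.s.

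$$\bar\lambda(g)\le\bar\lambda(\alpha)+\delta,\qquad g\in G_\infty. \tag{10}$$

Let $k$ be the largest index with $\alpha\in\mathcal A_k$. A point $g\in G$ that violates the inequality lies outside $\mathcal A_k$, so it belongs to $G_0\cup\dots\cup G_{k-1}$. Choose $\beta\in G_k$ with $\alpha\in O_\beta$.

If $K_u(g,\beta)=0$, then the transitions made under $u$ after time $0$ contribute nothing to $L_n(\beta)-L_n(g)$, a.s. If $K_u(g,\beta)>0$, their contribution tends to $+\infty$ by (4) and (9). The second case occurs for some $u$, because $\bar\lambda(\beta)<\bar\lambda(g)$. Hence $g\notin G_\infty$, and (10) holds.

Now suppose that $\Gamma^\alpha(u)>2\delta$. If $u$ is recommended in a late block $j$, then (10) gives $J^\alpha(u)-J^{\hat\alpha_j}(u)\ge\Gamma^\alpha(u)/2$. By (6), $\nu_u(j)\le16h^2j/\Gamma^\alpha(u)^2$. Since the forced blocks have density zero,

$$\limsup_j\frac{\nu_u(j)}j\,\Gamma^\alpha(u)\le\frac{8h^2}\delta=\frac\delta r.$$

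These controls together contribute at most $\delta$ to the average of $\Gamma^\alpha$, and the others contribute at most $2\delta$. By (5), $I\le\lambda(\alpha)+5\delta$. □

## 4. Three examples

Let $0<\varepsilon\le10^{-5}$ and $\Delta=32\varepsilon$. All exploration rates in this section are at most $1/2$. The examples satisfy (1) with the Lipschitz constant $20$ in place of $1$. This factor is removed in section 5 by rescaling the metric.

The examples have a common form. For a finite index set $D$, let $Y=\{-1,1\}^D$ and $E=\{\circ\}\cup Y$. If $D$ is empty, $E$ has two points. The measure $\varphi$ gives mass $1/2$ to $\circ$ and is uniform on $Y$. The cost is $c(x,v)=1_Y(x)$, and for $y\in Y$,

$$\begin{aligned}p(\circ,\circ,v,\alpha)&=1+m(v,\alpha),\\ p(\circ,y,v,\alpha)&=(1-m(v,\alpha))\prod_{k\in D}(1+F_k(\alpha)y_k),\\ p(y,\cdot,v,\alpha)&=1.\end{aligned} \tag{11}$$

Here $0\le m\le1/5$, $F_k\ge0$, and $\sum_kF_k\le1/5$.

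A visit to $\circ$ is called a *trial*. Only the action $u(\circ)$ of a control matters, so $g$ is said to recommend the action $u_g(\circ)$. Put $m^*(\alpha)=\max_vm(v,\alpha)$, and call $m^*(\alpha)-m(v,\alpha)$ the *deficiency* of $v$ at $\alpha$.

**LEMMA 3.** *The action recommended by $g$ has deficiency at most $\Delta/8$ at $g$. Moreover, $I\ge\lambda(\alpha)+2\varepsilon$, $P^\alpha$-a.s., on the event that all but finitely many estimates recommend actions of deficiency at least $\Delta/2$ at $\alpha$.*

*Proof.* The first assertion follows from $J^\alpha(u)=1-1/(2-m(u(\circ),\alpha))$.

Let $V_n$ be the number of trials before time $n$, and let $R_n$ be the sum of their deficiencies. The martingale strong law gives $2V_n=n+m^*(\alpha)V_n-R_n+o(n)$. The average cost is therefore

$$1-\frac{V_n}n=\lambda(\alpha)+\frac{R_n}{(2-m^*(\alpha))n}+o(1).$$

Each positive time is a trial with conditional probability at least $1/2$, and the exploration blocks are fixed in advance. Hence the trials outside these blocks have lower density at least $1/4$. On the given event $\liminf R_n/n\ge\Delta/8=4\varepsilon$. □

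The next lemma produces events of positive probability. An auxiliary process is used for a similar purpose in the study of greedy algorithms in [14].

**LEMMA 4.** *Let $G'\subset G$. Define $\tilde P$ by running the strategy with the density of $\alpha$ in the blocks where $\hat\alpha_j\notin G'$, and with another density taking values in $[1/2,2]$ in the remaining blocks. If $G'$ is selected only finitely often $\tilde P$-a.s., then this event has positive $P^\alpha$-probability.*

*Proof.* For some $j_0$ the event $B=\{\hat\alpha_j\notin G'\text{ for all }j\ge j_0\}$ has $\tilde P(B)>0$. On the corresponding event with a finite horizon, the likelihood ratio of $\tilde P$ to $P^\alpha$ is at most $4^{j_0N}$. Letting the horizon increase gives $P^\alpha(B)\ge4^{-j_0N}\tilde P(B)$. □

In one trial the information of the true values $(m,F)$ with respect to other values $(m',F')$ is

$$\kappa(m,m')+\frac{1-m}2\sum_{k\in D}\kappa(F_k,F'_k), \tag{12}$$

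where

$$\kappa(a,b)=\int_a^b\frac{s-a}{1-s^2}\,ds,\qquad \tfrac12(a-b)^2\le\kappa(a,b)\le(a-b)^2 .$$

Two facts are used repeatedly, under $P^\alpha$ and under $\tilde P$. The trials have lower density at least $1/2$. A log likelihood ratio differs by $o(n)$ from the sum of the conditional means of its increments.

**The points and the markers.** Let $r\ge1$, $2r\le H(14\Delta)$, and $0<h\le\Delta/16$. There are $14\Delta$-separated points $s_1,\dots,s_r$ and a $2h$-separated set $T$ with

$$\rho(s_i,T)\ge7\Delta\quad(1\le i\le r),\qquad|T|\ge\tfrac12H(2h). \tag{13}$$

Indeed, take $2r$ points that are $14\Delta$-separated and a largest $2h$-separated set. Among the disjoint open balls of radius $7\Delta$ about the former points, retain the $r$ that contain the fewest of the latter points. Let $T$ consist of the latter points outside the retained balls.

Given a nonnegative 1-Lipschitz function $\chi$, define the *markers*

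$$F_t(\alpha)=(h-\rho(\alpha,t))_+\quad(t\in T),\qquad F_*(\alpha)=\min\{h,\rho(\alpha,T),\chi(\alpha)\}. \tag{14}$$

At most one $F_t(\alpha)$, $t\in T$, is nonzero. If $\chi(\alpha)\ge h$, the markers of $\alpha$ have sum $h$. The only nonzero marker of a point $t\in T$ is $F_t(t)=h$.

A point $t\in T$ is *missed* if $\rho(t,G)\ge h$. If no point is missed, then $|G|\ge|T|$.

The following observation is basic. Let $D=T\cup\{*\}$, let $t$ be missed, and suppose that all true markers other than $F_t$ vanish. Let $g,g'\in G$, where $\chi(g)\ge h$ and all markers of $g'$ vanish. The markers of $g$ occupy at most two coordinates, both different from $t$. Therefore the second term of (12) for $g$ exceeds that for $g'$ by at least

$$\tfrac25\cdot\tfrac12\sum_kF_k(g)^2\ge h^2/10. \tag{15}$$

Thus a point with no marker fits the marker observations better than a point with the wrong marker.

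**Example I: free exploration.** Let $U=\{0,a_1,b_1,\dots,a_r,b_r\}$ and $D=T\cup\{*\}$. Put

$$z_i(\alpha)=(6\Delta-\rho(\alpha,s_i))_+,\qquad z=\max_iz_i,\qquad\chi=(3\Delta-z)_+ .$$

At most one $z_i(\alpha)$ is nonzero. Let $m=m_0$, where

$$m_0(0,\alpha)=\Delta,\qquad m_0(a_i,\alpha)=z_i(\alpha)/2,\qquad m_0(b_i,\alpha)=\min\{z_i(\alpha),2\Delta\}. \tag{16}$$

The action $b_i$ is optimal in the region where the marker is switched off. Consequently no point that recommends $a_i$ has a marker. More precisely,

$$\begin{aligned}g\text{ recommends }0&\ \Longrightarrow\ z(g)<2\Delta,\\ g\text{ recommends }a_i\text{ or }b_i&\ \Longrightarrow\ z_i(g)\ge\Delta/2,\\ g\text{ recommends }a_i&\ \Longrightarrow\ z_i(g)\ge3\Delta.\end{aligned} \tag{17}$$

In each case the action would otherwise have deficiency at least $\Delta/2$ at $g$.

**PROPOSITION 3.** *Let $r\ge160^2$ and $h=10\Delta/\sqrt r$. In Example I, every $\varepsilon$-self-optimizing strategy with free exploration of rate $1/2$ has $|G|\ge|T|$.*

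*Proof.* At $s_i$ every action other than $a_i$ has deficiency at least $\Delta$. By Lemma 3, some $g_i\in G$ recommends $a_i$. By (13), (14), and (17), all markers of $g_i$ vanish.

Suppose that $t$ is missed, and let $t$ be the true parameter. The values $m(v,g_i)$ and $m(v,t)$ agree unless $v\in\{a_i,b_i\}$, and then they differ by at most $3\Delta$. Let $g\in G$ satisfy $z(g)\le2\Delta$. By (12) and (15), in a trial with action $v$ the conditional mean increment of $L_n(g_i)-L_n(g)$ is at least

$$h^2/10-9\Delta^2\,1_{\{a_i,b_i\}}(v).$$

Whatever the action, the average of this expression over $i$ is at least $\Delta^2/r$. Hence

$$\liminf_n\frac1n\Big(\max_iL_n(g_i)-L_n(g)\Big)\ge\frac{\Delta^2}{2r}\qquad P^t\text{-a.s.} \tag{18}$$

Thus eventually $z(\hat\alpha_j)>2\Delta$, and the estimate recommends some $a_i$ or $b_i$. All these actions have deficiency $\Delta$ at $t$. Lemma 3 gives $I\ge\lambda(t)+2\varepsilon$ a.s., a contradiction. □

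**Example II: two states.** The markers are now carried by the actions instead of the states. Fix the absolute constants

$$\theta=10^{-5},\qquad Q=10^6,\qquad A^2=1000\,Q,\qquad \eta_0=\frac1{10^6\,Q\,(2+512A^2)} .$$

Let $r=Q\ell$ for an integer $\ell$, let $h=A\Delta/\sqrt r$, and assume that

$$h\le\Delta/16,\qquad\theta\ell\ge2,\qquad|T|^2\le\exp(\theta^2\ell/8). \tag{19}$$

Then there are subsets $B_*$ and $B_t$, $t\in T$, of $\{1,\dots,r\}$, each of size $\ell$, with

$$B_*\cap B_t=\emptyset,\qquad|B_t\cap B_{t'}|\le\theta\ell-1\quad(t\ne t'). \tag{20}$$

To see this, divide the indices into $\ell$ groups of size $Q$. Let $B_*$ contain the first index of each group. Let each $B_t$ contain one of the other indices of each group, chosen uniformly and independently. By Hoeffding's inequality, a given intersection has size at least $\theta\ell/2$ with probability at most $\exp(-\theta^2\ell/8)$. A union bound gives (20).

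Retain $U$, $z_i$, $\chi$, $m_0$, and the functions (14) from Example I. In (11) take $D=\emptyset$ and $m=m_0+f$, where

$$f(0,\alpha)=\sum_{k\in T\cup\{*\}}F_k(\alpha),\qquad f(a_i,\alpha)=f(b_i,\alpha)=\sum_{k:\,i\in B_k}F_k(\alpha).$$

Since $0\le f\le\Delta/16$, the implications (17) remain valid.

**PROPOSITION 4.** *In Example II, every $\varepsilon$-self-optimizing strategy with free exploration of rate $\eta\le\eta_0$ has $|G|\ge|T|$.*

*Proof.* As before, $G$ contains points $g_i$ with $z_i(g_i)\ge3\Delta$ and no markers. Suppose that $t$ is missed. Let $G'$ be the set of points that recommend $0$. Define $\tilde P$ as in Lemma 4 with $\alpha=t$, using the reference values $\bar m(v)=m_0(v,t)$ in the blocks where $\hat\alpha_j\in G'$.

Every action other than $0$ has deficiency at least $\Delta$ at $t$. By Lemmas 3 and 4, a contradiction follows once it is shown that $G'$ is selected only finitely often $\tilde P$-a.s. The rest of the proof is under $\tilde P$.

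In a trial with action $v$, the value of $m$ that generates the transition is $\bar m(v)+\tau$, where $\tau\in\{0,h\}$. The case $\tau=h$ occurs exactly when $\hat\alpha_j\notin G'$ and $v$ is either $0$ or one of $a_i,b_i$ with $i\in B_t$. For $g\in G$ put $x=m(v,g)-\bar m(v)\ge0$. Let $S_n(g)$ be the sum, over the trials before $n$, of the terms

$$\kappa(\bar m+\tau,\bar m+x)-\kappa(\bar m+\tau,\bar m)\ \ge\ \tfrac14x^2-2h^2\,1\{\tau=h,\ x>0\}. \tag{21}$$

The inequality follows from $(x-h)^2\ge x^2/2-h^2$. Note that

$$L_n(g')-L_n(g)=S_n(g)-S_n(g')+o(n).$$

Among the trials before $n$, let $n_0$ use the action $0$ and let $n_i$ use $a_i$ or $b_i$. Let $n_i'$ of the latter lie outside the exploration blocks. Put $\mu=\min_{1\le i\le r}n_i$ and $W=n_0+\ell\mu$. The terms of $S_n(g_i)$ vanish except for $a_i$ and $b_i$, where they are at most $9\Delta^2$. Hence

$$\min_GS_n\le9\Delta^2\mu. \tag{22}$$

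*Step 1: no pair of actions is recommended much more often than the least used pair is tried.* Let $g$ recommend $a_i$ or $b_i$. By (17), $x\ge\Delta/4$ for both actions, so their terms in (21) are at least $\Delta^2/128$.

Only the marker $F_*(g)$ can be nonzero. Since $B_*\cap B_t=\emptyset$, any other action with $\tau=h$ and $x>0$ must be $0$. When $\hat\alpha_j\notin G'$, this action is used only in exploration blocks. Thus

$$S_n(g)\ge\Delta^2n_i/128-2h^2\eta n-o(n).$$

If $g$ is selected at time $n$, comparison with (22) bounds $n_i$. Apply this bound at the last update at which $a_i$ or $b_i$ was recommended. Since $\mu$ is nondecreasing in $n$, it follows that

$$n_i'\le1152\mu+256A^2\eta n/r+o(n). \tag{23}$$

Counting all trials now gives

$$n/2\le n_0+1152\,Q\ell\mu+(1+256A^2)\eta n+o(n).$$

Hence, for large $n$,

$$W\ge n/(4608\,Q). \tag{24}$$

*Step 2: the points of $G'$ are rejected.* Let $g\in G'$. By (17) its markers have sum $h$. They are supported on $*$ and at most one $t'\ne t$, so one of them is at least $h/2$. Thus $x=h$ for the action $0$, and $x\ge h/2$ for at least $\ell$ pairs $a_i,b_i$. The terms $x^2/4$ in (21) therefore sum to at least $h^2W/16$.

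Outside the exploration blocks, $\tau=h$ and $x>0$ require an action $a_i$ or $b_i$ with $i\in B_t$, and either $i\in B_{t'}$ or $z_i(g)>0$. By (20) there are at most $\theta\ell$ such indices. From (21)–(23),

$$\begin{aligned}\frac{S_n(g)-\min_GS_n}{h^2}&\ge\frac W{16}-\Big(2304\,\theta+\frac{9Q}{A^2}\Big)\ell\mu-(2+512A^2)\eta n-o(n)\\&\ge\frac W{40}-\frac n{10^6Q}-o(n).\end{aligned}$$

By (24) the last expression grows linearly. Hence $g$ is selected only finitely often. □

**Example III: uniform exploration and forcing.** Let $U=\{0,b,w,a_2,\dots,a_r\}$ and $D=T\cup\{*\}$. Put $\zeta(\alpha)=\rho(\alpha,s_1)$ and $\chi=(\zeta-2\Delta)_+$, and let

$$\begin{aligned}m(0,\alpha)&=\Delta,& m(b,\alpha)&=\min\{\zeta,\,2\Delta,\,(7\Delta-\zeta)_+\},\\ m(w,\alpha)&=\min\{(\zeta-3\Delta)_+,\,2\Delta\},& m(a_i,\alpha)&=(3\Delta-\rho(\alpha,s_i))_+ .\end{aligned}$$

**PROPOSITION 5.** *Let $\eta\ge0$ and $h\ge13\Delta\sqrt{\eta/r}$. In Example III, every $\varepsilon$-self-optimizing strategy with uniform exploration of rate $\eta$ has $|G|\ge|T|$.*

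*Proof.* The only action of deficiency less than $\Delta$ is $0$ at $s_1$, is $a_i$ at $s_i$ for $i\ge2$, and is $w$ on $T$. Hence $|\mathcal V|>r$. By minimality, different members of $\mathcal V$ have different actions at $\circ$. Thus the exploratory trials of any one action have upper density at most $\eta/r$.

If $\zeta\ge2\Delta$, then $m^*\ge2\Delta$. It follows that a point recommending $0$ has $\zeta\le9\Delta/8$. Such a grid point exists by Lemma 3 applied at $s_1$. Let $g_0$ be the first grid point that minimizes $\zeta$. It has no markers, and $m(b,g_0)\le9\Delta/8$.

Suppose that $t$ is missed. Let $G'$ be the set of points that recommend $w$. All of them have $\zeta\ge3\Delta$. Define $\tilde P$ as in Lemma 4 with $\alpha=t$, using the density of $s_1$ when $\hat\alpha_j\in G'$. Again it suffices to show that $G'$ is selected only finitely often $\tilde P$-a.s.

*Step 1: points with $\zeta<3\Delta$.* Suppose that $b$ is the action of a member of $\mathcal V$, so that it is a.s. tried infinitely often. It is claimed that, under both $P^{s_1}$ and $\tilde P$, each $g\ne g_0$ with $\zeta(g)<3\Delta$ is selected only finitely often.

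In this region the density depends on the parameter only through

$$m(b,\cdot)=\min\{\zeta,2\Delta\},\qquad F_*=\min\{h,(\zeta-2\Delta)_+\}.$$

If $\zeta(g)=\zeta(g_0)$, then $g$ is never selected. Otherwise $m(b,g)>m(b,g_0)$. Both $m(b,\cdot)$ and $F_*$ vanish at $s_1$ and at $t$. Hence $L_n(g_0)-L_n(g)$ is the sum of two random walks.

The first walk moves at the trials of $b$ and has mean step $\kappa(0,m(b,g))-\kappa(0,m(b,g_0))>0$. The second moves at the transitions from $\circ$ to $Y$, and it either has a positive mean step or vanishes identically. The sum tends to $+\infty$, which proves the claim.

It follows that $g_0$ does not recommend $b$. If it did, the claim would show that under $P^{s_1}$ the action $0$ is recommended only finitely often, which Lemma 3 excludes.

*Step 2: points with $\zeta\ge3\Delta$.* For such a point $g\in G$, (12) and (15) give, under $\tilde P$,

$$L_n(g_0)-L_n(g)\ge h^2n/20-4\Delta^2(n_w+n_b)-o(n). \tag{25}$$

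Here $n_b$ counts the trials of $b$, and $n_w$ counts the trials of $w$ in the blocks generated by $t$. The latter trials are exploratory, so $n_w\le\eta n/r+o(n)$. The term $n_b$ can be omitted if $m(b,g)\ge m(b,g_0)$. Note also that $h^2/20>8\Delta^2\eta/r$.

If $g$ recommends $b$, then $m(b,g)\ge15\Delta/8$, so (25) shows that $g$ is selected only finitely often. Together with Step 1, this shows that $b$ is recommended only finitely often. Therefore $n_b\le\eta n/r+o(n)$. Now (25) excludes every point with $\zeta\ge3\Delta$, and in particular every point of $G'$. □

## 5. The necessary and sufficient number of grid points

Recall the function $\Phi$ in (2). It is nonincreasing in both variables.

**THEOREM 1.** *There is an absolute constant $C$ such that the following hold for every compact metric space $\mathcal A$ and $0<\varepsilon\le10^{-5}$.*

i) *If $0<\eta\le1/2$, then*
$$C^{-1}\Phi(C\varepsilon,1)\le M_{\rm free}(\varepsilon,\eta)\le\Phi(\varepsilon\sqrt\eta/C,\,1).$$

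ii) *If $0<\eta\le\varepsilon/2$ and $\operatorname{diam}\mathcal A\ge C\varepsilon$, then*
$$\tfrac12\Phi(C\varepsilon,\eta)\le M_{\rm unif}(\varepsilon,\eta)\le\Phi(\varepsilon/C,\eta).$$

iii) *Each model satisfying (1) has an $\varepsilon$-self-optimizing grid strategy with forcing. However, if $\mathcal A$ is infinite and $\operatorname{diam}\mathcal A\ge C\varepsilon$, then $M_{\rm unif}(\varepsilon,0)=\infty$, even among models with three actions.*

*Proof.* By Lemma 1 and Proposition 1, $\Phi(\varepsilon/128,\eta)$ points suffice in i) and ii). This number is at most $\Phi(\varepsilon\sqrt\eta/128,1)$. The first assertion of iii) is Proposition 2.

For the lower bounds, apply section 4 to the metric $\rho/20$, whose packing function is $H(20\,\cdot)$. The resulting models satisfy (1). Put $H_0=H(280\Delta)$ and $r=\lfloor H_0/2\rfloor$. Take $C$ so large that $C\varepsilon\ge280\Delta$, and hence $H(C\varepsilon)\le H_0$.

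If $r\ge160^2$, Proposition 3 and (13) give

$$|G|\ge\tfrac12H(400\Delta/\sqrt r).$$

Since $r\ge H_0/3$, this implies i) for large $C$. If $r<160^2$, then $H_0$ is bounded by an absolute constant. For large $C$ it follows that $\Phi(C\varepsilon,1)\le H_0\le C$, and the lower bound in i) is trivial.

In ii) the condition on the diameter gives $r\ge1$. The choice $h=13\Delta\sqrt{\eta/r}$ satisfies $h\le\Delta/16$. Proposition 5 gives $|G|\ge\frac12H(40h)$, which implies ii).

In iii) take $r=1$. Proposition 5 applies to every $h\in(0,\Delta/16]$, and $H(40h)\to\infty$ as $h\to0$. □

For example, suppose that $\ln H(\delta)\asymp\delta^{-q}$ for some $q>0$, as for a ball of Lipschitz functions on a cube. Then for fixed $\eta\in(0,1/2]$ the grid is doubly exponential: $\ln\ln M_{\rm free}(\varepsilon,\eta)\asymp\varepsilon^{-q}$.

**THEOREM 2.** *Let $\mathcal A=[0,1]^d$ with the Euclidean metric, and fix $0<\eta\le1/2$. The following hold as $\varepsilon\to0$, with constants depending only on $d$ and $\eta$.*

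i) *Uniformly for $\varepsilon/6\le\eta'\le\varepsilon/2$,*
$$M_{\rm free}(\varepsilon,\eta)\asymp\varepsilon^{-d(d+2)/2},\qquad M_{\rm unif}(\varepsilon,\eta')\asymp\varepsilon^{-d(d+3)/2}.$$

ii) *If $\eta\le\eta_0$, the first relation remains true when only models with two states are allowed.*

iii) *There is one model satisfying (1), independent of $\varepsilon$, in which every $\varepsilon$-self-optimizing strategy with free exploration of rate $1/2$ has*
$$|G|\gtrsim\big(\varepsilon\ln^2(1/\varepsilon)\big)^{-d(d+2)/2}.$$

*Proof.* Since $H(\delta)\asymp\delta^{-d}$, i) follows from Theorem 1. In the other two parts section 4 is again applied to $\rho/20$.

For ii) use Example II with the largest admissible $r=Q\ell$. Then $\ell\asymp\varepsilon^{-d}$, $h\asymp\varepsilon^{1+d/2}$, and $|T|\asymp h^{-d}$. Thus (19) holds for small $\varepsilon$, and Proposition 4 applies.

For iii) let $\varepsilon_k=2^{-k}$ and $\Delta_k=32\varepsilon_k$ for $k\ge k_0$, where $k_0$ is large. Choose disjoint closed subcubes $C_k$ with sides of order $k^{-2}$. Construct Example I for $\varepsilon_k$, choosing its points $s_i$ and its set $T_k$ in the cube concentric with $C_k$ of half the side. This can be done with

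$$r_k\asymp(2^k/k^2)^d,\qquad|T_k|\asymp(2^k/k^2)^{d(d+2)/2}.$$

The functions (14) and (16) of scale $k$ are defined on all of $\mathcal A$ and are constant outside $C_k$.

Let $D$ be the disjoint union of the index sets of all scales, and give $Y$ the product topology and the product measure. Let $U$ consist of the actions $a_i,b_i$ of all scales, together with $0$ as their only limit point. Put $m(0,\cdot)=\Delta_{k_0}$, and put $m=m_0+\Delta_{k_0}-\Delta_k$ for the actions of scale $k$.

The product in (11) converges uniformly, and $m(v,\cdot)\to m(0,\cdot)$ uniformly as $v\to0$. Any two parameters differ in the markers of at most two scales. Hence $p$ is continuous and satisfies (1).

Given $\varepsilon$, choose $k$ with $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, and follow the proof of Proposition 3 at scale $k$. On $C_k$ no action of another scale is better than $0$, and additional actions can only increase deficiencies. Thus the points $g_i$ exist as before.

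If $t\in T_k$ is missed, then $g_i$ and $t$ agree in the markers and the values of $m$ of all other scales. Hence (18) is unchanged. A point with $z>2\Delta_k$ at scale $k$ recommends some $a_i$ or $b_i$ of that scale, and these have deficiency $\Delta_k$ at $t$. Lemma 3 gives a contradiction, so $|G|\ge|T_k|$. □

## 6. Remarks on other adaptive algorithms

The proof of Proposition 3 uses the estimator only to conclude from (18) that $g$ is eventually discarded. In (18) one has $\lambda(g_i)\le\lambda(g)$. The lower bound in Theorem 1 i) therefore also holds for cost-biased estimates in the manner of [11], that is, for maximizers of $L_n(g)-\psi_n(\lambda(g))$ with arbitrary nondecreasing functions $\psi_n$. By the conditional Borel–Cantelli lemma, it also holds when the estimate is sampled from the posterior of a fixed positive prior on $G$.

The lower bounds depend on pooling the data from all controls in one estimate. Suppose instead that forcing is used and that a separate maximizer $\hat\alpha^u$ is computed from the blocks of each $u\in\mathcal V$. In unforced blocks, use the control that minimizes $J^{\hat\alpha^u}(u)$. On a $\delta$-net with $N\ge7/\delta^2$, (4) and Lemma 1 show that eventually $|J^{\hat\alpha^u}(u)-J^\alpha(u)|\le2\delta$. Then $I\le\lambda(\alpha)+6\delta$ by (5). Thus $H(\varepsilon/8)$ points suffice for this algorithm, which resembles the cost watching of [7].

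In Proposition 3 a missed parameter causes failure with probability one. In Propositions 4 and 5 only a positive probability of failure is proved, which is what the almost sure criterion of [7] requires. Grids containing kernels from outside the given family are not considered, and neither are the diffusion and partially observed models of [7].
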